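# A Positivstellensatz for Reverse Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartesian reverse differential categories axiomatize the equations of reverse differentiation, but guarantees about gradient-based learning are inequalities. We consider linear combinations of constants, loss values, and inner products of terms built from unknown smooth maps by composition, linear combination, and nested reverse differentiation. We prove that if such an expression is nonnegative in every dimension, then it is a nonnegative constant plus a sum of squared norms. This identity follows from the reverse derivative axioms, the stable rule, and the inner product laws. With explicit extra summands, the theorem remains exact for Lipschitz maps and for losses with Hessian bounds. For unconstrained maps we also obtain a real Nullstellensatz. Lastly, under a priori bounds, we certify every strict polynomial inequality that follows on Hilbert spaces from universally quantified polynomial hypotheses on derivatives of bounded order.

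## 1 Introduction

Reverse differentiation is often nested. Hessian-vector products, gradient penalties, and differentiation through a training step all take reverse derivatives of programs which already contain reverse derivatives. **Cartesian reverse differential categories** [6] give an equational theory for such programs. Biggin and Lemay [2] developed **higher-order reverse derivatives** in this setting, and found that an extra equation, the **stable rule**, makes them the transposes of the higher-order forward derivatives.

Much of what one wants to know about a learning algorithm is not an equation. One wants to know that a loss decreases, or that a gradient stays small, for all components in some class and in every dimension. The main objective of this paper is to find what must be added to the axioms in order to prove all such statements.

The answer is the positivity of squared norms. Our main result, a **Positivstellensatz** (Thm 4.1), concerns expressions which are linear in loss values and in inner products of reverse differential terms. If such an expression $p$ is nonnegative for all smooth maps in all dimensions, then
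$$p=c+\|w_1\|^2+\dots+\|w_n\|^2 ,$$
where $c\ge0$ and each $w_i$ is a linear combination of the intermediate values of a program computing $p$. There are no denominators, no error term, and no limit on the order or nesting of derivatives. If some maps are assumed Lipschitz, or some losses have Hessian bounds such as convexity, it suffices to add explicit instances of these assumptions at the points which the program visits. Validity is then a single semidefinite feasibility problem. For unconstrained maps, the same method gives a complete calculus for conditional equations (Thm 4.5).

Bounds on higher derivatives, such as a Lipschitz Hessian or self-concordance, are not linear in inner products. We treat them by a second theorem (Thm 5.2), which allows adaptive step sizes and arbitrary universally quantified polynomial hypotheses. It requires a priori bounds and strict positivity, and its models are $C^r$ maps on Hilbert spaces. For hypotheses like the two just named, Euclidean spaces suffice. We obtain semidefinite programs converging to the worst case, within the a priori bounds, of methods such as the cubic Newton method (Cor 5.3).

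There are three lines of related work. For equations, Plotkin [19] proved the rules of scalar partial differentiation complete using Hermite interpolation, which we also use.

For *linear* maps, our results specialize to the sum of squares theorem of Helton [8] and McCullough [17], and parallel the theorems of [9] and [5]. We borrow their strategy of separating by a functional and compressing to a finite-dimensional space. Here words are replaced by trees, and derivatives are taken at points which themselves depend on the unknown maps. The compressed data must therefore be realized by one global nonlinear map for each symbol.

For *first-order* methods, exact certificates come from performance estimation [7, 22, 21], which has been extended to linear operators [4] and has given bounds for Newton steps [14]. For classes defined by third derivatives, the general exact descriptions we know of are univariate [20]. We know of no earlier complete system of certificates for nested higher-order derivatives of nonlinear maps in arbitrary dimension.

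**Conventions:** Scalars are real unless stated otherwise. $\mathsf{SMOOTH}$ is the category of Euclidean spaces and smooth maps. Tuples are written with round brackets and $\langle-,-\rangle$ is an inner product, with $\langle a,b\rangle=\sum_i\langle a_i,b_i\rangle$ for tuples and $\|a\|^2=\langle a,a\rangle$. Multilinear maps carry the operator norm. We write $\mathsf R_x[t]\cdot b$ and $\mathsf D_x[t]\cdot v$ for the partial reverse and forward derivatives of $t$ in $x$, evaluated at $x$.

## 2 Reverse Differential Terms

In this section, we reduce nested reverse derivatives to higher-order derivatives of the basic maps, and set up the algebra in which our certificates live.

We refer to [2, Sec 2] for the axioms **[RD.1]** to **[RD.7]**, and recall what we need. The total reverse derivative is the tuple of the partial ones [2, Lemma 2.5]. A map which is $\mathsf D$-linear in a variable has a transpose in that variable. Transposition is linear and involutive, and commutes with substitution in the other variables. Moreover, $\mathsf R_x[t]$ is the transpose of $\mathsf D_x[t]$ [2, Lemma 3.5]. We call the category **stable** if it satisfies the stable rule
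$$\mathsf R_x\big[\mathsf D_x[t]\cdot v\big]\cdot b=\mathsf R_x\big[\mathsf R_x[t]\cdot b\big]\cdot v .$$
The rule for partial derivatives follows from the total one by padding $v$ with zeroes and projecting. The category $\mathsf{SMOOTH}$ is stable [2, Ex 4.3].

Let $\partial^{(n)}f(a;v_1,\dots,v_n)$ be the $n$-th forward derivative, with $\partial^{(0)}f=f$. It is symmetric and $\mathsf D$-linear in the $v_i$. The higher-order reverse derivatives are given by
$$\rho^{(1)}f(a;b)=\mathsf R[f](a,b),\qquad \rho^{(n+1)}f(a;b,\vec v,w)=\mathsf R_a\big[\rho^{(n)}f(a;b,\vec v)\big]\cdot w .$$
In a stable category, $\rho^{(n)}f(a;b,v_2,\dots,v_n)$ is the transpose of $\partial^{(n)}f$ in $v_1$ [2, Lemma 4.4]. So it is multilinear in $b,v_2,\dots,v_n$ and symmetric in the $v_i$.

**Lemma 2.1.** *In a stable Cartesian reverse differential category:*
$$\begin{aligned}
\mathsf R_a[\partial^{(n)}f(a;\vec v)]\cdot b&=\rho^{(n+1)}f(a;b,\vec v),&
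\mathsf R_u[\partial^{(n)}f(a;u,\vec v)]\cdot b&=\rho^{(n)}f(a;b,\vec v),\\
\mathsf R_b[\rho^{(n)}f(a;b,\vec v)]\cdot w&=\partial^{(n)}f(a;w,\vec v),&
\mathsf R_u[\rho^{(n)}f(a;b,u,\vec v)]\cdot w&=\rho^{(n)}f(a;b,w,\vec v).
\end{aligned}$$

*Proof.* The first three say that the higher-order forward and reverse derivatives are mutual transposes. For the fourth, put $x=(z,u)$ and $t=\partial^{(n)}f(a;z,u,\vec v)$. Then
$$\mathsf D_x[t]\cdot(w,0)=\partial^{(n)}f(a;w,u,\vec v),\qquad \mathsf R_x[t]\cdot b=\big(\rho^{(n)}f(a;b,u,\vec v),\ \rho^{(n)}f(a;b,z,\vec v)\big).$$
Apply the stable rule in the direction $(w,0)$ and take $u$-components. The left side is $\rho^{(n)}f(a;b,w,\vec v)$ by the second identity. The right side is $\mathsf R_u[\rho^{(n)}f(a;b,u,\vec v)]\cdot w$ by **[RD.4]** and **[RD.2]**. ∎

Now fix finitely many variables (at least one) of a type $V$, finitely many **map symbols** $f:V^k\to V^m$, and finitely many **loss symbols** $\ell:V^k\to\mathbb R$. The arities depend on the symbol. For a loss we always take $b=1$ and omit it, so that $\rho^{(1)}\ell(a)=\nabla\ell(a)$ and $\rho^{(2)}\ell(a;v)$ is a Hessian-vector product.

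**Definition 2.2.** The space $T$ of **vector terms** is the real vector space freely generated from the variables by the components of the operations
$$\partial^{(n)}f(a;v_1,\dots,v_n)\in T^m,\qquad \rho^{(n)}f(a;b,v_2,\dots,v_n)\in T^k,\qquad \rho^{(n)}\ell(a;v_2,\dots,v_n)\in T^k,$$
where $a,v_i\in T^k$ and $b\in T^m$. The only relations are multilinearity after the semicolon and symmetry in the $v_i$. An application of an operation is a **call** of order $n$ with **base point** $a$.

The space $S$ of **scalar terms** is the real vector space generated by $1$, the symbols $\ell(a)$, and the symbols $\langle s,t\rangle$ for $s,t\in T$. Its relations say that $\langle-,-\rangle$ is symmetric and bilinear, and that
$$\begin{gathered}\langle v_1,\rho^{(n)}f(a;b,v_2,\dots,v_n)\rangle=\langle b,\partial^{(n)}f(a;v_1,\dots,v_n)\rangle,\\ \langle v_1,\rho^{(n)}\ell(a;v_2,\dots,v_n)\rangle\ \text{ is symmetric in }v_1,\dots,v_n.\end{gathered}\tag{1}$$

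Both spaces have explicit bases. A basis element of $T$ is a variable, or a component of a call each of whose linear arguments is a basis element placed in one coordinate, taken up to the stated symmetry. Indeed, the span of these recursively defined symbols has the required universal property. They are rooted trees with base points among their labels. A pair of them is a tree with a marked edge, and (1) only moves the mark to an adjacent edge. So $S$ has a basis consisting of $1$, the $\ell(a)$, and the resulting finite classes of pairs. In particular, equality of terms with rational coefficients is decidable.

**Definition 2.3.** An **inner product** on an object $V$ of a stable Cartesian $\mathbb R$-reverse differential category consists of an object $Z$, a point $1$ of $Z$, and a symmetric $\mathbb R$-bilinear map $\langle-,-\rangle:V\times V\to Z$, such that
$$\langle v,\mathsf R[g](a,b)\rangle=\langle b,\mathsf D[g](a,v)\rangle,\qquad \langle v,\mathsf R[h](a,1)\rangle=\mathsf D[h](a,v)$$
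for all $g:V^k\to V^m$ and $h:V^k\to Z$.

**Lemma 2.4.** *Interpret the symbols in such a category, with losses valued in $Z$. Then the relations of $T$ and $S$ hold. Every expression built from map symbols, gradients of loss symbols and projections, by tupling, linear combination, composition and $\mathsf R$, equals a tuple of vector terms which does not depend on the interpretation.*

*Proof.* Multilinearity and symmetry were noted above. For (1), apply Definition 2.3 to $\partial^{(n)}f$ and $\partial^{(n)}\ell$, with a direction supported in the argument $v_1$.

The second claim follows by induction on expressions. Vector terms are closed under substitution and linear combination. By **[RD.1]** to **[RD.5]**, the reverse derivative of a vector term reduces to partial reverse derivatives of the operations. These are vector terms by Lemma 2.1 and the definition of $\rho^{(n+1)}$. ∎

**Example 2.5.** A **smooth interpretation** consists of a Euclidean space $V$, smooth maps for the symbols, and vectors for the variables. It gives linear maps $\mathrm{ev}:T\to V$ and $\mathrm{ev}:S\to\mathbb R$. Gradients of scalar terms are again given by vector terms, since $\nabla_x\langle s,t\rangle=\mathsf R_x[s]\cdot t+\mathsf R_x[t]\cdot s$ and $\nabla_x\ell(a)=\mathsf R_x[a]\cdot\nabla\ell(a)$.

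**Definition 2.6.** A **program** $P$ is a finite list of calls, in which the components of every argument lie in the span of the variables and the components of earlier calls. Let $W\subseteq T$ be the span of the variables and the components of all the calls. Let $B_\varphi$ be the set of base points of calls to the symbol $\varphi$. We require $P$ to contain $f(a)$ for $a\in B_f$ and $\nabla\ell(a)$ for $a\in B_\ell$, which can be arranged by appending these calls.

We say that $P$ **computes** $p\in S$ if $p$ is a linear combination of $1$, the $\ell(a)$ with $a\in B_\ell$, and the $\langle w,w'\rangle$ with $w,w'\in W$.

Given finitely many vector and scalar terms, there is a program whose space $W$ contains the former and which computes the latter.

## 3 Interpolation and Realization

In this section, we show that every sufficiently positive functional on scalar terms agrees, on a given program, with a smooth interpretation.

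Each symbol is either unconstrained or carries a **constraint**. For a map symbol, this is a Lipschitz constant $K>0$. For a loss symbol, it is a pair $-\infty<\mu<L\le\infty$ bounding the eigenvalues of the Hessian everywhere. A smooth interpretation is **admissible** if it satisfies the constraints. To constrained symbols we associate the scalar terms
$$\begin{aligned}
I_f(a,a')&=K^2\|a-a'\|^2-\|f(a)-f(a')\|^2,\\
J_f(a;v,b)&=K\|v\|^2+K\|b\|^2-2\langle b,\partial^{(1)}f(a;v)\rangle,\\
I_\ell(a,a')&=\ell(a)-\ell(a')-\langle\nabla\ell(a'),a-a'\rangle-\frac\mu2\|a-a'\|^2-\frac{\|\nabla\ell(a)-\nabla\ell(a')-\mu(a-a')\|^2}{2(L-\mu)},\\
J^-_\ell(a;v)&=\langle v,\rho^{(2)}\ell(a;v)\rangle-\mu\|v\|^2,\qquad J^+_\ell(a;v)=L\|v\|^2-\langle v,\rho^{(2)}\ell(a;v)\rangle .
\end{aligned}$$
If $L=\infty$, we omit $J_\ell^+$ and the last summand of $I_\ell$.

We use three known results on Euclidean spaces.

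- *Hermite interpolation.* Jets of finite order at finitely many distinct points are realized by a polynomial, and hence also by a polynomial times $e^{-\|x\|^2}$.
- *Kirszbraun's theorem* [12]. A $K$-Lipschitz map on a subset has a $K$-Lipschitz extension to the whole space.
- *Smooth convex interpolation* [22]. Let $L<\infty$. Finitely many values and gradients come from a function $\ell$ such that $\ell-\frac\mu2\|\cdot\|^2$ is convex with $(L-\mu)$-Lipschitz gradient if and only if $I_\ell(a,a')\ge0$ for all pairs.

In particular, all the terms $I$ and $J$ are nonnegative in admissible interpretations. We first extend the last two results to jets of any order.

**Lemma 3.1.** *Let $B$ be a finite subset of a Euclidean space, and prescribe a jet of order $r\ge2$ at each $a\in B$.*

1. *Suppose the jets are vector valued, $I_f(a,a')>0$ for $a\ne a'$, and the first derivatives $A_a$ satisfy $\|A_a\|<K$. Then they are realized by a smooth $K$-Lipschitz map.*
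2. *Suppose the jets are real valued, $I_\ell(a,a')>0$ for $a\neq a'$, and the Hessians $A_a$ have eigenvalues in $(\mu,L)$. Then they are realized by a smooth function satisfying the constraint $(\mu,L)$.*

*Proof.* If $L=\infty$, the strict inequalities persist for some finite $L$, so we may assume $L<\infty$. Put $\kappa=1$ in case 1 and $\kappa=2$ in case 2. Let $\Omega$ be the open convex set of linear maps of norm less than $K$, respectively of symmetric forms with eigenvalues in $(\mu,L)$. We correct the jets in three steps, keeping the $\kappa$-th derivative in $\Omega$.

*Orders below $\kappa$.* The inequalities $I>0$ persist for some $K'<K$, respectively for some $\mu<\mu'<L'<L$. Apply the corresponding extension theorem with these constants, and convolve with a nonnegative mollifier. The result is smooth, and its $\kappa$-th derivative lies in a compact subset of $\Omega$ which is independent of the mollifier. Its jets of order $\kappa-1$ on $B$ are arbitrarily close to the prescribed ones. Remove the error by adding a small linear combination of finitely many fixed compactly supported smooth maps. This gives $g$ with the correct jets of order $\kappa-1$ and with $D^\kappa g\in\Omega$ everywhere.

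*Order $\kappa$.* Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $a\in B$ and $0<\varepsilon,\delta<1$, put
$$\psi(x)=\theta\Big(\varepsilon\log\frac{\|x-a\|}\delta\Big),\qquad q(x)=\frac1{\kappa!}\big(A_a-D^\kappa g(a)\big)(x-a,\dots,x-a).$$
Then $\psi$ equals $1$ near $a$ and vanishes outside the $\delta$-ball about $a$. For $1\le j\le\kappa$, uniformly in $\delta$, we have $D^j\psi=O(\varepsilon\|x-a\|^{-j})$ and $D^{\kappa-j}q=O(\|x-a\|^j)$. So on that ball
$$D^\kappa(g+\psi q)=(1-\psi)\,D^\kappa g(a)+\psi A_a+O(\varepsilon)+O(\delta).$$
The segment from $D^\kappa g(a)$ to $A_a$ is a compact subset of $\Omega$, so the right side lies in $\Omega$ for small $\varepsilon$ and $\delta$. Doing this in disjoint balls corrects the jets of order $\kappa$.

*Orders above $\kappa$.* The remaining error at $a$ is a polynomial vanishing to order $\kappa+1$ at $a$. Add its product with a fixed cutoff rescaled to radius $\delta'$. This changes the $\kappa$-th derivative by $O(\delta')$, and only on a ball where that derivative is $A_a+O(\delta')$. So it stays in $\Omega$ for small $\delta'$. ∎

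For use in Theorem 4.5, we allow a quotient. A **congruence** is a subspace $N\subseteq T$ such that the operations descend to $T/N$. Let $S_N$ be built from $T/N$ as $S$ was built from $T$. Given a program, let $\bar W$ be the image of $W$ in $T/N$, and read base points modulo $N$. Unless a congruence is mentioned, $N=0$.

**Definition 3.2.** The **generators** of a program are the following elements of $S_N$:

- the constant $1$, and $\|w\|^2$ for nonzero $w\in\bar W$;
- for each constrained symbol $\varphi$, the terms $I_\varphi(a,a')$ with $a\ne a'$ in $B_\varphi$;
- for each constrained symbol $\varphi$, its terms $J$ at base points in $B_\varphi$, where the direction $(v,b)$ or $v$ is a nonzero tuple from $\bar W$.

A linear functional on $S_N$ is **strict** if it is positive on every generator.

**Lemma 3.3.** *Let $P$ be a program, $N$ a congruence, and $\Lambda$ a strict functional with $\Lambda(1)=1$. There is an admissible interpretation with $V=\bar W$ in which $\mathrm{ev}|_W$ is the quotient map, and $\mathrm{ev}(p)=\Lambda(p)$ for every $p$ computed by $P$.*

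*Proof.* By strictness, $(w,w')_\Lambda=\Lambda\langle w,w'\rangle$ is an inner product on $\bar W$. Let $r\geq2$ bound the orders of the calls. Each $B_\varphi$ is a finite subset of $\bar W^k$. At its points, prescribe jets of order $r$ for maps $\hat f$ and $\hat\ell$ by
$$\begin{gathered}
\big(b,D^n\hat f(a)(v_1,\dots,v_n)\big)_\Lambda=\Lambda\langle b,\partial^{(n)}f(a;v_1,\dots,v_n)\rangle,\\
\hat\ell(a)=\Lambda(\ell(a)),\qquad D^n\hat\ell(a)(v_1,\dots,v_n)=\Lambda\langle v_1,\rho^{(n)}\ell(a;v_2,\dots,v_n)\rangle,
\end{gathered}$$
where $b$ and the $v_i$ are tuples from $\bar W$. By Definition 2.2, these are multilinear and symmetric in the $v_i$, so they are jets.

Since $f(a)$ and $\nabla\ell(a)$ are tuples from $\bar W$, the prescribed value of $\hat f$ at $a$ is $f(a)$ itself, and the prescribed gradient of $\hat\ell$ is $\nabla\ell(a)$. So $\Lambda(I)>0$ gives the pairwise hypotheses of Lemma 3.1. Likewise $\Lambda(J)>0$, applied to unit vectors, gives the hypotheses on $A_a$. Realize the jets by Lemma 3.1 for constrained symbols, and by Hermite interpolation for the others. Interpret each variable by its class in $\bar W$.

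We show by induction along $P$ that each call $t$ evaluates to its own class. Its arguments do, by induction and linearity. If $t=\partial^{(n)}f(a;\vec v)$, then $(b,\mathrm{ev}\,t)_\Lambda=\Lambda\langle b,t\rangle$ for all $b\in\bar W^m$, which gives the claim because the class of $t$ lies in $\bar W^m$. If $t=\rho^{(n)}f(a;b,\vec v)$, then for all $u\in\bar W^k$, using (1),
$$(u,\mathrm{ev}\,t)_\Lambda=\big(b,D^n\hat f(a)(u,\vec v)\big)_\Lambda=\Lambda\langle b,\partial^{(n)}f(a;u,\vec v)\rangle=\Lambda\langle u,t\rangle .$$
If $t=\rho^{(n)}\ell(a;\vec v)$, then $(u,\mathrm{ev}\,t)_\Lambda=D^n\hat\ell(a)(u,\vec v)=\Lambda\langle u,t\rangle$. This completes the induction.

So $\mathrm{ev}$ and $\Lambda$ agree on $1$, on $\langle w,w'\rangle$ for $w,w'\in W$, and on $\ell(a)$ for $a\in B_\ell$. ∎

It remains to see that strict functionals exist. The difficulty is that forward and reverse derivatives cannot be chosen independently. They can be chosen independently on an isotropic subspace of an indefinite form, a device similar to the one used for the Jacobian conjecture in [3].

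**Lemma 3.4.** *For every program, and $N=0$, there is an admissible interpretation whose functional $\mathrm{ev}$ is strict.*

*Proof.* We first make $\mathrm{ev}$ injective on $W$, ignoring the constraints. Vector terms can be evaluated on any finite-dimensional real space with a nondegenerate symmetric form, by taking transposes with respect to that form. Take $E=W\oplus W^*$ with the form $\beta\big((w,\xi),(w',\xi')\big)=\xi(w')+\xi'(w)$, and choose a linear projection $\pi:T\to W$.

At $a\in B_f$, prescribe $\beta\big(b,D^n\hat f(a)(v_1,\dots,v_n)\big)$ on arguments which are each a tuple from $W$ or a tuple from $W^*$:

- it is $b\big(\pi\,\partial^{(n)}f(a;\vec v)\big)$ if only $b$ is from $W^*$;
- it is $v_i\big(\pi\,\rho^{(n)}f(a;b,(v_j)_{j\ne i})\big)$ if only $v_i$ is from $W^*$;
- it is $0$ otherwise.

For a loss, use the same prescription without $b$. Realize these jets by polynomials, up to the largest order of a call, and interpret each variable by itself. At base points of $P$ and with arguments from $W$, each operation up to that order is now $\pi$ of the formal one. By induction along $P$, the map $\mathrm{ev}|_W$ is the inclusion $W\subseteq E$.

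Keep the polynomials and vary the form. The matrix of $\mathrm{ev}|_W$ is a rational function of the form, and one of its maximal minors is nonzero at $\beta$. The positive definite forms are a nonempty open set, so that minor is nonzero at one of them. This gives a smooth interpretation which is injective on $W$.

Next we impose the constraints. For each constrained loss, choose $c\in(\mu,L)$. Without changing the jets used by $P$, replace that loss by a function $\frac c2\|\cdot\|^2+g$, and every other symbol by a map $g$, where each $g$ is a polynomial times $e^{-\|x\|^2}$. This leaves $\mathrm{ev}|_W$ unchanged.

Now replace every $g$ by $\varepsilon g$. The Gram determinant of the values of a basis of $W$ is real analytic in $\varepsilon\in\mathbb R$, and is nonzero at $\varepsilon=1$. So it is nonzero for arbitrarily small $\varepsilon$. The first two derivatives of each $g$ are bounded. Hence the maps are $O(\varepsilon)$-Lipschitz and the constrained losses have Hessian $c\cdot\mathrm{id}+O(\varepsilon)$, uniformly. In particular,
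$$\mathrm{ev}\,I_\ell(a,a')=\Big(\frac{c-\mu}2-\frac{(c-\mu)^2}{2(L-\mu)}+O(\varepsilon)\Big)\,\|\mathrm{ev}(a-a')\|^2,$$
and the bracket is positive for small $\varepsilon$. So for a suitable $\varepsilon$ the interpretation is admissible and, being injective on $W$, positive on every generator. ∎

## 4 The Positivstellensatz

We can now prove the main result. It allows side conditions $q_j\ge0$, such as a bound on the starting point of an algorithm.

**Theorem 4.1.** *Let $P$ be a program computing $p,q_1,\dots,q_s\in S$, where $s\geq0$. Suppose that some admissible interpretation makes all the $q_j$ positive. Then the following are equivalent:*

1. *$p\ge0$ in every admissible interpretation in which all $q_j\ge0$;*
2. *the same holds for interpretations of dimension $\dim W$;*
3. *in $S$, the term $p$ is a nonnegative linear combination of the $q_j$ and the generators of $P$.*

*In particular, if there are no constraints or side conditions, then $p\ge0$ in all smooth interpretations if and only if $p=c+\sum_i\|w_i\|^2$ with $c\ge0$ and $w_i\in W$.*

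*Proof.* Generators are nonnegative in admissible interpretations, so 3 implies 1. Clearly 1 implies 2. We assume that 3 fails, and refute 2.

The generators $\|w\|^2$ and $J$ are quadratic in their direction. Restrict the directions to unit spheres for some norm on $W$, and add the remaining generators and the $q_j$. This gives a compact set $G$ in a finite-dimensional subspace of $S$. Condition 3 says that $p$ lies in the convex cone $C$ generated by $G$.

Let $\mathrm{ev}_0$ be given by Lemma 3.4, and let $\mathrm{ev}_1$ be admissible and positive on the $q_j$. For small $\delta>0$, the functional $\Lambda_0=\mathrm{ev}_1+\delta\,\mathrm{ev}_0$ is positive on $G$. So the convex hull of $G$ is compact and misses $0$, and therefore $C$ is closed.

Since $p\notin C$, there is a functional $\Lambda_1$ on the span of $G$ and $p$ which is nonnegative on $C$ and negative at $p$. Extend it linearly to $S$. For small $\varepsilon>0$, the functional $\Lambda=\Lambda_1+\varepsilon\Lambda_0$ is positive on $G$ and negative at $p$. Rescale it so that $\Lambda(1)=1$. By Lemma 3.3, there is an admissible interpretation of dimension $\dim W$ in which each $q_j$ has the value $\Lambda(q_j)>0$, while $p$ has the value $\Lambda(p)<0$. ∎

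By Lemma 2.4, the identity in condition 3 holds in every stable Cartesian $\mathbb R$-reverse differential category with an inner product. So an unconstrained inequality which holds in $\mathsf{SMOOTH}$ has one sum of squares proof valid in all these categories. The calls $\partial^{(1)}f_i(0;-)$ and $\rho^{(1)}f_i(0;-)$ are arbitrary matrices and their transposes, and restricting to them recovers Helton's theorem [8].

**Example 4.2.** Consider differentiating through one gradient step, for a loss with $\mu=0$ and $L=1$. Put
$$g=\nabla\ell(x),\qquad y=x-g,\qquad g'=\nabla\ell(y),\qquad h=\rho^{(2)}\ell(x;g').$$
The gradient of $x\mapsto\ell(x-\nabla\ell(x))$ is $u=g'-h$. We have $I_\ell(x,y)+I_\ell(y,x)=\langle g-g',g'\rangle$, and (1) gives $J^-_\ell(x;u)+J^+_\ell(x;h)=\langle u,h\rangle$. So the bound $\|u\|\le\|g\|$ has the certificate
$$\|g\|^2-\|u\|^2=\|g-g'\|^2+\|h\|^2+2\big(I_\ell(x,y)+I_\ell(y,x)+J^-_\ell(x;u)+J^+_\ell(x;h)\big).$$

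A sum of values of a quadratic map is described by a positive semidefinite matrix, so condition 3 is a semidefinite feasibility problem. Its dual describes the possible values of scalar terms.

**Corollary 4.3.** *Let $P$ compute $p_1,\dots,p_n$. The values of $(p_1,\dots,p_n)$ in admissible interpretations form a dense subset of*
$$\mathcal D=\{(\Lambda p_1,\dots,\Lambda p_n):\ \Lambda(1)=1,\ \Lambda\ge0\text{ on the generators}\}.$$
*If all coefficients and constraints are rational, it is decidable whether a given rational polynomial in $p_1,\dots,p_n$ is nonnegative in all admissible interpretations.*

*Proof.* The values lie in $\mathcal D$. Conversely, if $\Lambda$ is as displayed and $0<t\le1$, then $(1-t)\Lambda+t\,\mathrm{ev}_0$ is strict, so Lemma 3.3 applies to it. The set $\mathcal D$ is a projection of a set defined by linear matrix inequalities, which can be computed using the bases of Section 2. Nonnegativity on $\mathcal D$ is therefore decidable by Tarski's theorem. ∎

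Decidability would be lost if the divergence of a vector term were allowed as a scalar. Traces of words in arbitrary symmetric matrices would then be expressible, and polynomial inequalities between such traces in all dimensions are undecidable [1].

The fact that certificates only use intermediate values also has structural consequences. The following extends a theorem on noncommutative polynomials [10].

**Corollary 4.4.** *Let all symbols be unconstrained, and let $x$ be a tuple of $k$ of the variables. If $F\in T^k$ is a monotone function of $x$ in every smooth interpretation, then it is always affine in $x$. Hence a scalar term which is always convex in $x$ is always a polynomial of degree at most two in $x$.*

*Proof.* Let $y$ be a fresh copy of $x$, and concatenate programs for $F(x)$ and $F(y)$. Every element of $W$ is a term without $y$ plus a term without $x$. So by Theorem 4.1, there are tuples $\alpha,\alpha'$ of vector terms and $c\geq0$ with
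$$\langle F(x)-F(y),x-y\rangle=c+\|\alpha(x)-\alpha'(y)\|^2 .$$
Fix an interpretation of the symbols and the other variables. Setting $y=x$ gives $c=0$ and $\alpha'=\alpha$. Differentiating in $x$ and in $y$ gives
$$\langle DF(x)u,v\rangle+\langle DF(y)v,u\rangle=2\langle D\alpha(x)u,D\alpha(y)v\rangle .$$
Taking $u=v$ and $x=y$ shows that $\langle DF(x)u,u\rangle=\|D\alpha(x)u\|^2$. Taking only $u=v$ then shows that $\|D\alpha(x)u-D\alpha(y)u\|^2=0$. So the right side is independent of $x$, and hence so is $DF(x)$. For a convex scalar term $p$, take $F=\nabla_xp$. ∎

We now turn to equations as hypotheses, such as those defining implicit layers or Newton steps. Call a congruence $N$ **real** if $\sum_i\|t_i\|^2=0$ in $S_N$ implies that every $t_i\in N$. The congruence $T$ is real. An intersection of real congruences is real, because $N\subseteq N'$ gives a map $S_N\to S_{N'}$. So any terms lie in a smallest real congruence. It consists of their consequences under equational reasoning together with the rule that a vanishing sum of squared norms has vanishing summands.

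**Theorem 4.5.** *Let all symbols be unconstrained, and let $N$ be the smallest real congruence containing $e_1,\dots,e_s\in T$. Call a smooth interpretation a solution if $\mathrm{ev}(e_j)=0$ for all $j$.*

1. *A vector term $t$ vanishes at every solution if and only if $t\in N$.*
2. *A scalar term $p$ is nonnegative at every solution if and only if $p=c+\sum_i\|t_i\|^2$ in $S_N$, for some $c\ge0$ and $t_i\in T$.*

*Proof.* For any smooth interpretation, the kernel $N'$ of $\mathrm{ev}:T\to V$ is a congruence. It is real, because $\mathrm{ev}:S\to\mathbb R$ factors through $S_{N'}$. For a solution we thus have $N\subseteq N'$, which proves both "if" statements.

Conversely, take a program computing $p$ whose space $W$ contains $t$ and the $e_j$. Let $G\subseteq S_N$ consist of $1$ and the $\|w\|^2$ for $w$ in a unit sphere of $\bar W$. No relation of $S_N$ involves $1$, and $N$ is real, so the compact convex hull of $G$ misses $0$. Hence there is a strict functional $\Lambda_0$ with $\Lambda_0(1)=1$, and the cone generated by $G$ is closed.

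Every interpretation produced by Lemma 3.3 has kernel $W\cap N$ on $W$. So it is a solution, and $t$ vanishes there only if $t\in N$. Applying this to $\Lambda_0$ proves 1. If $p$ is not in the cone, the separation argument of Theorem 4.1 gives a strict $\Lambda$ with $\Lambda(1)=1$ and $\Lambda(p)<0$. Lemma 3.3 then gives a solution at which $p<0$, which proves 2. ∎

## 5 Higher-Order Hypotheses

In this section, we allow products of scalars and arbitrary hypotheses on higher derivatives. The proof builds a model out of terms. Its ring-theoretic part follows the treatment of state polynomials in [13], but here the hypotheses quantify over the points of a nonlinear map, whose differentiability must be recovered. Certificates may now use points which the program does not visit, as is done for first-order methods in [23].

Fix an order $r\ge1$, a rational bound $M\geq1$, and finitely many vector **constants**. We define **polynomial terms** of two kinds by mutual recursion:

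- Vector terms are built from $0$, variables and constants by sums, multiplication by scalar terms, and components of calls of order at most $r$.
- Scalar terms are built from rational numbers, inner products and loss values by sums and products.

We impose the equations of a commutative $\mathbb Q$-algebra and a module over it, and those of Definition 2.2, with linearity taken over the scalar terms. A term without variables is **closed**. The closed scalar terms form a commutative ring $\mathcal A$.

**Definition 5.1.** Let $\Gamma$ be any set of polynomial scalar terms. A **model** of $\Gamma$ consists of a real Hilbert space $V$, vectors of norm at most $M$ for the constants, and a $C^r$ map for each symbol $\varphi$, such that:

- $\|D^j\varphi(0)\|\le M$ for $0\le j\le r$, and $D^r\varphi$ is $M$-Lipschitz;
- every $\gamma\in\Gamma$ is nonnegative for all values of its variables.

The number $M$ is only an a priori bound, and sharper bounds may be placed in $\Gamma$.

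For a map symbol, put $\Theta_j(a;\vec v)=\langle b,\partial^{(j)}f(a;\vec v)\rangle$ and $\nu=\|b\|^2\prod_i\|v_i\|^2$. For a loss symbol, put $\Theta_0(a)=\ell(a)$, $\Theta_j(a;\vec v)=\langle v_1,\rho^{(j)}\ell(a;v_2,\dots,v_j)\rangle$ and $\nu=\prod_i\|v_i\|^2$. By Taylor's theorem, the following terms are nonnegative in every model, for each constant $c$ and $0\le j\le r$:
$$M^2-\|c\|^2,\qquad M^2\nu-\Theta_j(0;\vec v)^2,\tag{2}$$
$$M^2\|h\|^{2(r-j+1)}\nu-\Big(\Theta_j(a+h;\vec v)-\sum_{i=0}^{r-j}\frac1{i!}\,\Theta_{j+i}(a;\vec v,h,\dots,h)\Big)^2.\tag{3}$$
Let $Q\subseteq\mathcal A$ be the set of finite sums of elements $z^2g$. Here $z\in\mathcal A$, and $g$ is $1$, or the squared norm of a closed vector term, or a closed instance of (2), of (3), or of a member of $\Gamma$.

We use the following facts about such a set, which is a quadratic module. Call $z\in\mathcal A$ **bounded** if $n\pm z\in Q$ for some integer $n$. The bounded elements form a $\mathbb Q$-subalgebra, and $n-z^2\in Q$ implies that $z$ is bounded [16, Sec 5.2]. Jacobi's theorem [11], [16, Thm 5.4.4] states that if every element is bounded, and $\chi(p)>0$ for every ring homomorphism $\chi:\mathcal A\to\mathbb R$ which is nonnegative on $Q$, then $p\in Q$.

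**Theorem 5.2.** *If $p\in\mathcal A$ is positive in every model of $\Gamma$, then $p\in Q$. Consequently, $p$ is nonnegative in every model if and only if $p+\varepsilon\in Q$ for every rational $\varepsilon>0$.*

*Proof.* Elements of $Q$ are nonnegative in models, so it suffices to prove the first statement.

*A growth estimate.* Expand $\Theta_j(a;\vec v)$ about $0$, as the sum of its Taylor terms and the remainder, say $z_1+\dots+z_n$. By (2) and (3), for each $i$ we have $\beta_i\nu-z_i^2\in Q$, where $\beta_i$ is a nonnegative rational multiple of a power of $\|a\|^2$. Since $n\sum_i z_i^2-(\sum_i z_i)^2$ is a sum of squares, there is a fixed rational polynomial $\beta$ such that, for all closed arguments,
$$\beta(\|a\|^2)\,\nu-\Theta_j(a;\vec v)^2\in Q.\tag{4}$$

*Every element is bounded.* We show by induction on closed terms that scalar terms are bounded and that vector terms have bounded squared norm. Constants are covered by (2). Sums, scalar multiples and inner products are covered by the identities
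$$2\|s\|^2+2\|t\|^2-\|s+t\|^2=\|s-t\|^2,\qquad\|zt\|^2=z^2\|t\|^2,\qquad\|s\|^2+\|t\|^2\pm2\langle s,t\rangle=\|s\pm t\|^2 .$$
Loss values are covered by (4) with $j=0$.

Now let $t$ be a call with bounded arguments, and put $y=\|t\|^2$. By (1), $y$ has the form $\Theta_j$, with $t$ in one linear position and the arguments of the call in the others. So (4) gives $zy-y^2\in Q$ for a bounded $z$. Then
$$z^2-y^2=(z-y)^2+2(zy-y^2)\in Q .$$
So $y$ is bounded, and hence so is the squared norm of each component of $t$.

*Every homomorphism comes from a model.* Let $\chi:\mathcal A\to\mathbb R$ be a ring homomorphism which is nonnegative on $Q$. Then $\chi\langle-,-\rangle$ is a positive semidefinite $\mathbb Q$-bilinear form on closed vector terms. Dividing by the null vectors and completing gives a real Hilbert space $V$, in which the classes $[t]$ are dense. Pairing with all $[s]$ shows that $[zt]=\chi(z)[t]$.

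Fix a symbol. By (4), for each closed $a$, the form $\chi\Theta_j(a;-)$ descends to classes and extends to a bounded multilinear form $F_j(a)$, symmetric in the $v_i$. Its norm is bounded when $\|[a]\|$ is bounded. By (3), it follows that
$$\|F_j(a+h)-F_j(a)\|=O(\|[h]\|)$$
uniformly for bounded $[a]$ and $[h]$. So $F_j(a)$ depends only on $[a]$, and $F_j$ extends continuously to $V^k$.

The estimates (2) and (3) extend by continuity. For $j<r$, estimate (3) shows that $F_j$ is Fréchet differentiable with derivative $F_{j+1}$. For $j=r$, it shows that $F_r$ is $M$-Lipschitz. Interpret the symbol by $F_0$, which for a map symbol we regard as vector valued by the Riesz theorem. Interpret each constant by its class. The bounds of Definition 5.1 then hold.

By induction, every closed vector term evaluates to its class, and every closed scalar term to its image under $\chi$. The only case not yet covered is that of a call $t$. For this, the definition of $F_j$ and (1) give $\langle[u],\mathrm{ev}\,t\rangle=\chi\langle u,t\rangle$ for all closed tuples $u$, so $\mathrm{ev}\,t=[t]$.

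It follows that each $\gamma\in\Gamma$ is nonnegative when its variables are classes of closed terms. Since $\gamma$ is continuous in its variables, it is nonnegative everywhere. So we have a model in which $p$ has the value $\chi(p)$, and hence $\chi(p)>0$. Jacobi's theorem gives $p\in Q$. ∎

Hilbert spaces cannot be avoided in general. Suppose that $\|\partial^{(1)}f(0;v)\|^2=\|v\|^2$ for all $v$, where $f:V\to V$. In finite dimensions this implies $\|\rho^{(1)}f(0;c)\|^2=\|c\|^2$, but the unilateral shift violates that conclusion.

They can be avoided for many hypotheses used in optimization. Call a term **flat** if it is a polynomial in closed scalar terms, inner products and forms $\Theta_j$, where the arguments of the last two are rational linear combinations of variables and closed vector terms. For example, convexity, a $\sigma$-Lipschitz Hessian, and self-concordance are expressed by the flat terms
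$$\Theta_2(x;v,v),\qquad \sigma^2\|x-y\|^2\|v\|^4-\big(\Theta_2(x;v,v)-\Theta_2(y;v,v)\big)^2,\qquad 4\,\Theta_2(x;v,v)^3-\Theta_3(x;v,v,v)^2 .$$

**Corollary 5.3.** *Let $\Gamma$ be finite and let $p$ be a closed scalar term. There is a computable sequence of semidefinite programs whose values increase to the infimum of $p$ over the models of $\Gamma$. If $\Gamma$ is flat, this is also the infimum over Euclidean models.*

*Proof.* We follow Lasserre's construction [15]. Enumerate the closed scalar terms, starting with $p$, and regard them as commuting indeterminates. Also enumerate the derivable polynomial equations between them, and the terms $g$ in the definition of $Q$. At level $n$, retain the first $n$ indeterminates, and those of the first $n$ equations and terms $g$ which involve only these. Maximize $\lambda$ such that $p-\lambda$ is a combination of the retained $g$, with sums of squares as multipliers, and of the retained equations, with arbitrary multipliers. All multipliers have degree at most $n$.

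This is a semidefinite program, and every feasible $\lambda$ is a lower bound for $p$ on models. By Theorem 5.2, every rational $\lambda$ below the infimum is feasible at some level.

Now let $\Gamma$ be flat and take a model. Let $V'$ be the finite-dimensional span of the values of the constants and of the closed vector subterms of $p$ and $\Gamma$. Restrict all symbols to powers of $V'$, and compose map symbols with the orthogonal projection onto $V'$. On arguments from $V'$, each call becomes the projection of its old value, and each $\Theta_j$ is unchanged. So, by induction, the closed subterms of $p$ and $\Gamma$ keep their values. The bounds and the flat hypotheses persist, and we have a Euclidean model with the same value of $p$. ∎

**Example 5.4.** Take $r=2$ and a convex loss with $\sigma$-Lipschitz Hessian, where $\sigma>0$ is rational. The cubic Newton method [18] is $x_{i+1}=x_i+h_i$, where
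$$\nabla\ell(x_i)+\rho^{(2)}\ell(x_i;h_i)+\tfrac\sigma2\|h_i\|\,h_i=0 .$$
Introduce constants $x_0,x_*,h_i,e_i$ for $i<n$, and represent $\|h_i\|$ by $\|e_i\|^2$ using the hypotheses $\pm(\|e_i\|^4-\|h_i\|^2)$. Impose the step equations and $\nabla\ell(x_*)=0$, writing a vector equation $t=0$ as the hypothesis $-\|t\|^2$. Finally add the hypothesis $1-\|x_0-x_*\|^2$.

All these hypotheses are flat. So Corollary 5.3, applied to $p=\ell(x_*)-\ell(x_n)$, gives upper bounds on the error after $n$ steps. They converge to the exact worst-case error over all dimensions, among instances within the a priori bound $M$. We make no claim about the rate of this convergence.
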